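# Ranking Games Without Spurious Equilibria: An Exact Characterization for Imitation from Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation games are often analyzed as if the policy maximized the learned reward globally, but they are run with local policy updates. We determine exactly when local updates are enough. A per-sample ranking or discriminator loss produces a reward $g(w)$, where $w$ is the ratio of the agent's state visitation to the expert's. Let $g$ be continuous, decreasing and bounded, with $g(\infty)=0$. We prove that every local equilibrium matches the expert, in every MDP with discount $\gamma$, if and only if

$$(1-\gamma)\big(g(0)-g(1)\big)\ \ge\ \gamma\max_{0\le w\le 1}\big\{w\,g(w)+(1-w)\,g(1)\big\}.$$

The vanilla ranking game of Sikchi et al. (2023) fails this test for every $\gamma>0.461$. One automatically generated ranking repairs it: rank the agent below a mixture of itself and the expert, with expert share at most $1-\gamma$. This share is asymptotically the largest possible. With share $(1-\gamma)/4$, the game satisfies gradient domination with no distribution mismatch coefficient and with optimal dependence on the horizon. On-policy updates then imitate in polynomial time, without resets or replay. Under the original ranking, the same updates can need $2^{\Omega(1/(1-\gamma))}$ episodes.

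## 1 Introduction

In Learning from Observations (LfO), an agent sees the states that an expert visits and must discover for itself the actions that reach them. A standard approach is a game in which one player learns a reward that favors the expert and the other improves a policy under that reward. Sikchi et al. (2023) formulate this as a *ranking game*, whose reward player fits comparisons between behaviors. Their central hypothesis is that well-chosen rankings reduce the exploration burden of LfO while keeping the expert as the solution.

Two things stand between this hypothesis and a theorem. (1) Their equilibrium guarantee assumes that the policy is almost globally optimal for the learned reward, which assumes that exploration has succeeded. (2) Guarantees for local policy search require the start distribution to cover the expert's states. From a fixed start state these guarantees are vacuous, so they cannot distinguish one ranking loss from another.

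Our main contribution is a necessary and sufficient condition on the loss for all local equilibria to match the expert. The condition has a simple reading. An agent that steps into an expert state it has never visited collects the top reward once, and may then fail for the rest of the episode. That single reward must outweigh what the agent could earn from a whole episode of partial imitation.

The condition also says how to choose the rankings. The agent should be ranked below a slightly improved copy of itself. Such a *self-ranking* needs no annotation and leaves the ranking loss unchanged.

In summary, writing $H=1/(1-\gamma)$, we prove:

- **(a)** the exact condition (Theorem 4.1) and the exact threshold for self-ranking (Corollary 4.2);
- **(b)** an imitation guarantee at approximate *local* equilibria (Theorem 4.3), and polynomial convergence of an on-policy algorithm (Theorem 4.4);
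- **(c)** two-sided bounds on the worst-case policy gradient for general losses (Theorem 5.1), and an exponential lower bound for the original game (Theorem 5.2).

## 2 Related Work

| Reward agent | $g(w)$ | $g(0)/g(1)$ | Weakest gradient $\Gamma$ |
|---|---|---|---|
| $L_k$, vanilla ranking | $1/(1+w)$ | $2$ | $0$ |
| AIRL, logits clipped to $[-L,L]$ | $L+\mathrm{clip}(-\log w)$ | $2$ | $0$ |
| GAIL | $\log(1+1/w)$ | $\infty$ | $2^{-\Theta(H)}$ |
| Squared Hellinger | $w^{-1/2}$ | $\infty$ | $\Theta(H^{-2})$ |
| Forward KL | $1/w$ | $\infty$ | $\Theta(H^{-1})$ |
| $L_k$, self-ranking with $\lambda=1/(4H)$ | Eq. (3) | $8H$ | $\Theta(H^{-1})$ |

*Table 1: State-only imitation games as $H\to\infty$. $\Gamma$ is the smallest first-order improvement available to a policy at total variation distance at least $1/4$ from the expert, over all MDPs. The last column follows from Theorem 5.1.*

**Losses for imitation games.** GAIL, AIRL and their successors minimize divergences between visitations (Ho & Ermon, 2016; Fu et al., 2018; Ghasemipour et al., 2020). The form of the reward is known to matter in practice (Kostrikov et al., 2019; Orsini et al., 2021). Comparing a distribution with a mixture is an established idea. It appears in the skew divergence (Lee, 1999), in relative density-ratio estimation (Yamada et al., 2013), and in least-squares imitation (Al-Hafez et al., 2023). Our self-ranking reward is a relative density ratio. What we add is its effect on the policy landscape, and the exact mixture weight at which that effect begins.

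**Global convergence of local policy search.** Classical guarantees involve a mismatch coefficient such as $\|\rho^E/\rho_0\|_\infty$ (Kakade & Langford, 2002; Agarwal et al., 2021). Without an exploratory start distribution, a fixed reward can have bad local optima (Bhandari & Russo, 2024). The closest results to ours are the gradient domination inequalities of Guan et al. (2021) for regularized GAIL and of Barakat et al. (2025) for concave utilities. Their constants rely on a start distribution with full support. Our bounds hold for every start distribution and do not depend on the number of states.

**Exploration in imitation.** Existing polynomial-time methods use optimism (Kidambi et al., 2021; Li et al., 2025), resets to expert states (Swamy et al., 2023), or a separate policy for each time step, trained in order (Sun et al., 2019; Song et al., 2024). We study the stationary, on-policy game itself.

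Our proofs stop the expert when it leaves the agent's well-visited states. This device comes from Kearns & Singh (2002), and Agarwal et al. (2020) use it for policy gradient with a policy cover. Amortila et al. (2024) build policy covers from rewards that are reciprocal in the visitation.

## 3 Background

Consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, start distribution $\rho_0$ and discount $\gamma\in(0,1)$. A stationary policy $\pi$ has state visitation

$$\rho^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits_\pi(s_t=s).$$

Under a state reward $R$, its return is $J(R;\pi)=H\langle\rho^\pi,R\rangle$ and its value functions are $V^\pi_R$ and $Q^\pi_R$. The expert $\pi^E$ is any stationary policy, possibly stochastic, with visitation $\rho^E$. Write $\mathrm{TV}(\pi)=\frac12\|\rho^\pi-\rho^E\|_1$. Every true state reward $R_{gt}$ with values in $[0,R^E_{\max}]$ satisfies

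$$|J(R_{gt};\pi^E)-J(R_{gt};\pi)|\le H R^E_{\max}\,\mathrm{TV}(\pi).$$

**The ranking game.** Given a ranking $\rho\preceq\rho'$, the reward agent of Sikchi et al. (2023) minimizes

$$L_k(R)=\langle\rho,R^2\rangle+\langle\rho',(R-k)^2\rangle .$$

The *vanilla* ranking is $\rho^\pi\preceq\rho^E$. With the policy as leader (PAL), the reward is fitted to the current visitation. With the reward as leader (RAL), it is fitted to the aggregate of past visitations.

**Ratio rewards.** Any loss of the form $\langle\rho^\pi,\ell_0(R)\rangle+\langle\rho^E,\ell_1(R)\rangle$ can be minimized state by state. The minimizer depends only on $w(s)=\rho^\pi(s)/\rho^E(s)$, as does the gradient of any $f$-divergence.

We call $g:[0,\infty]\to[0,\infty]$ a *ratio reward* if it is continuous, nonincreasing and finite on $(0,\infty]$, with $g(\infty)=0$ and $g(w)<g(1)$ for $w>1$. The normalization $g(\infty)=0$ only fixes an additive constant.

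The reward agent answers $\pi$ with $R_\pi(s)=g(w(s))$. At states that neither policy visits, $R_\pi$ may take any finite nonnegative value. If $g(0)=\infty$, we consider only policies for which $R_\pi$ is finite.

**Local equilibria.** Define the *local gap*

$$G(\pi,R)=\sum_s\rho^\pi(s)\Big(\max_aQ^\pi_R(s,a)-V^\pi_R(s)\Big).$$

By the policy gradient theorem, this is the largest derivative of $\langle\rho^\pi,R\rangle$ along a segment from $\pi$ to another policy. It involves only states that $\pi$ visits.

A policy is a *local equilibrium* if $G(\pi,R_\pi)=0$. These are the points at which PAL with projected gradient updates stops. A local equilibrium is *spurious* if $\rho^\pi\ne\rho^E$.

## 4 A Ranking Game Without Spurious Equilibria

We first characterize the ratio rewards that have no spurious local equilibria. We then choose a ranking for which $L_k$ meets the condition, and finally show how to optimize the resulting game.

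### 4.1 The Exact Condition

For a ratio reward $g$, let

$$b(g)=\sup_{0<w\le1}\big\{w\,g(w)+(1-w)\,g(1)\big\}.$$

**Theorem 4.1** (Characterization). *Let $g$ be a bounded ratio reward and let $\gamma\in(0,1)$. The game has no spurious local equilibrium, for every MDP with discount $\gamma$ and every expert, if and only if*

$$(1-\gamma)\big(g(0)-g(1)\big)\ \ge\ \gamma\, b(g). \tag{1}$$

*If (1) fails, there is a spurious local equilibrium in an MDP with five states, two actions and a deterministic expert.*

*Proof.* See Appendix A.1. ∎

**Comments on Theorem 4.1.** The left side of (1) is the bonus for spending one step in an unvisited expert state. The right side is what the agent may forfeit afterward. In the worst case it has a shortcut that reaches the expert's destination with probability about $w$, and otherwise lands in states that are already well matched.

The condition is invariant under scaling of $g$. Tuning the reward scale $k$ therefore cannot remove a spurious equilibrium.

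### 4.2 Self-Ranking for the Reward Agent

For $\lambda\in(0,1]$, give the reward agent the single ranking

$$\rho^\pi\ \preceq\ (1-\lambda)\rho^\pi+\lambda\rho^E. \tag{2}$$

Returns are linear in visitations, so (2) is correct whenever the vanilla ranking is. To sample the preferred behavior, replace each agent state by an expert state with probability $\lambda$. This mixes distributions, whereas the (auto) rankings of Sikchi et al. average state vectors.

Put $\kappa=\lambda/2$ and $k_0=k(1-\lambda)/(2-\lambda)$. The minimizer of $L_k$ under (2) is

$$k\,\frac{(1-\lambda)w+\lambda}{(2-\lambda)w+\lambda}=k_0+\frac{k\kappa}{2-\lambda}\,g_\lambda(w),\qquad g_\lambda(w)=\frac1{(1-\kappa)w+\kappa}. \tag{3}$$

**Corollary 4.2** (Sharp threshold). *The self-ranking game has no spurious local equilibrium in any MDP with discount $\gamma$ if and only if*

$$\gamma\lambda\ \le\ (1-\gamma)\big(1-\lambda/2\big)\big(1+\sqrt{\lambda/2}\big).$$

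*Every $\lambda\le1-\gamma$ qualifies, and the largest qualifying $\lambda$ is $(1+o(1))(1-\gamma)$ as $\gamma\to1$. The vanilla game, $\lambda=1$, qualifies exactly when $\gamma\le1/(5-2\sqrt2)\approx0.4605$.*

*Proof.* See Appendix A.2. ∎

The guarantee survives errors by both players. We clip rewards to $[k_0,k]$, which never increases the loss.

**Theorem 4.3** (Performance at approximate local equilibria). *Let $\lambda=(1-\gamma)/4$. Take any policy $\pi$ and any reward $R:\mathcal S\to[k_0,k]$. Suppose that $L_k(R)-\min L_k\le k^2\epsilon_r$ under ranking (2), and that $G(\pi,R)\le k\epsilon_\pi$. Then*

$$\mathrm{TV}(\pi)\ \le\ 14\,H\sqrt{\epsilon_\pi+\epsilon_r}.$$

*Proof.* See Appendix A.3. ∎

**Comments on Theorem 4.3.** In Theorem 4.1 of Sikchi et al., $\epsilon_\pi$ is the shortfall from the globally optimal return. Here it is the size of an on-policy gradient. The price is the factor $H$, and Theorem 5.1 shows that no bounded ratio reward avoids it.

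Sikchi et al. regard a smaller effective reward gap as a cost of extra rankings. For self-ranking it is the source of the benefit. The reward difference between matched states and non-expert states shrinks from $k/2$ to about $\lambda k/4$, while the bonus for unvisited expert states remains $k/2$.

### 4.3 Optimizing the Game with the Policy as Leader

We pair the reward agent with conservative policy iteration (Kakade & Langford, 2002), the Frank–Wolfe form of policy gradient.

> **Algorithm 1: PAL with self-ranking**
>
> Start from the uniform policy $\pi_0$. For $t=0,\dots,T-1$:
>
> 1. Run $\pi_t$ from $\rho_0$.
> 2. Fit $R_t:\mathcal S\to[k_0,k]$ with the loss $L_k$ on ranking (2).
> 3. Fit a critic $\hat Q_t$ to $Q^{\pi_t}_{R_t}$ by on-policy least squares.
> 4. Let $\pi_t^+$ act uniformly with probability $\zeta$, and otherwise greedily for $\hat Q_t$, with ties broken uniformly.
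> 5. Set $\pi_{t+1}=(1-\eta)\pi_t+\eta\pi_t^+$.

For a target accuracy $\varepsilon\in(0,1)$, put $\ell=\log(8H)$ and choose

$$\lambda=\frac1{4H},\qquad \zeta=\frac{\varepsilon^2}{480H^2\ell^2},\qquad \eta=\frac{\zeta^2}{|\mathcal A|},\qquad \epsilon_0=\Big(\frac{\eta}{32H}\Big)^2 .$$

**Theorem 4.4** (Convergence). *Suppose that in every round, $R_t$ has excess ranking loss at most $k^2\epsilon_0$, and $\hat Q_t$ has mean squared error at most $(kH)^2\epsilon_0$ under $\rho^{\pi_t}(s)\pi_t(a|s)$. Then $\mathrm{TV}(\pi_T)\le\varepsilon$ for every*

$$T\ \ge\ \frac{96H\ell}{\eta}\log\frac{2\ell}{\varepsilon^2}\ =\ \tilde O\big(|\mathcal A|H^5/\varepsilon^4\big).$$

*In every finite MDP, both conditions can be met with probability $1-\delta$ from $\mathrm{poly}(|\mathcal S|,|\mathcal A|,H,1/\varepsilon,\log(1/\delta))$ episodes and independent expert states.*

*Proof.* See Appendix B, which also treats general reward and critic classes. ∎

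The guarantee is for the last iterate, which is a stationary policy. No episode from an earlier round is reused.

## 5 Separation Results

This section answers three questions.

1. *Choice of loss:* How do the standard divergences compare, and can any bounded loss improve on self-ranking?
2. *Dynamics:* Does the original game get trapped from a uniform initialization, and does RAL help?
3. *Policy classes:* Is it enough for the policy class to contain the expert?

### 5.1 Comparing Losses

Let $\Gamma(g,\gamma)$ be the infimum of $G(\pi,R_\pi)$ over all MDPs with discount $\gamma$, all experts, and all policies with $\mathrm{TV}(\pi)\ge1/4$. Let $\theta_g(L)$ be the largest $\theta\in(0,1/2]$ with $g(\theta)\ge L$, or $0$ if there is none.

**Theorem 5.1** (Weakest gradient). *Let $\gamma\ge3/4$, and let $g$ be a ratio reward, possibly unbounded, with $b=b(g)<\infty$. Then*

$$\frac{g(1)-g(9/8)}8\;\theta_g(2Hb)\ \le\ \Gamma(g,\gamma)\ \le\ 4b\;\theta_g\big(Hg(1)/3\big).$$

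*If $g$ is bounded, then also $\Gamma(g,\gamma)\le4g(0)/H^2$.*

*Proof.* See Appendix C.1. ∎

The weakest gradient is thus governed by how rarely a state must be visited before its reward is about $H$ times the usual one. For GAIL the state must be exponentially rare, so its landscape has exponentially flat regions far from the expert.

The last inequality shows that self-ranking is optimal up to a constant. Every ratio reward of range $k$ has $\Gamma\le4k/H^2$, and Theorem 4.3 gives $\Gamma\ge k/(56H)^2$ for the reward in (3).

### 5.2 An Exponential Lower Bound for PAL and RAL

Consider two-action MDPs. In round $t$ the learner runs some episodes of $\pi_t$, obtains a reward $R_t$, and chooses $\pi_{t+1}$.

Call the policy agent *local* if it starts from the uniform policy and obeys one rule. It may have $\pi_{t+1}(a|s)>1/2$ only if, in some round $i\le t$, state $s$ had already been observed and $a$ maximized $Q^{\pi_i}_{R_i}(s,\cdot)$. This covers tabular softmax and natural policy gradient, and Algorithm 1, when they use exact action values at observed states and leave other states uniform. Step sizes and replay are unrestricted.

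Call the reward agent *$\beta$-separating* if, up to a positive affine change, $R_t$ takes values in $[0,k]$ and

$$R_t(s)\ge R_t(s')+\beta k$$

whenever $\rho^{\pi_i}(s)<\rho^E(s)$ and $\rho^{\pi_i}(s')>0=\rho^E(s')$ for all $i\le t$.

Under either PAL or RAL, a bounded ratio reward has $\beta=g(1)/g(0)$. Hence $\beta=1/2$ for the vanilla ranking and $\beta=\lambda/2$ for self-ranking. GAIL with logits clipped to $[-L,L]$, $L\ge1$, has $\beta\ge1/(3L)$.

**Theorem 5.2** (Exponential time). *Suppose that $n=\lfloor\beta H/32\rfloor\ge6$. There is an MDP with $2n+2$ states, two actions and a deterministic expert with the following property. For every local policy agent and every $\beta$-separating reward agent, with probability at least $1-N2^{-n}$, every policy produced from the first $N$ episodes has $\mathrm{TV}(\pi)\ge2/5$.*

*Proof.* See Appendix C.2. ∎

The same policy agent therefore needs $2^{\Omega(\lambda H)}$ episodes when $\lambda H$ is large, and polynomially many when $\lambda H=1/4$. The lower bound also covers the (auto) rankings on one-hot states, rewards that see the expert's actions, and entropy bonuses.

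### 5.3 Restricted Policy Classes

The local gap allows improvement in every direction. Theorem 4.3 therefore applies to a restricted policy class when the class can approximate the greedy step on the agent's own states. Merely containing the expert is not enough for any ratio reward.

**Proposition 5.3.** *Let $\gamma>1/2$. There is a five-state MDP and a segment of policies from some $\pi$ to $\pi^E$ such that $\mathrm{TV}(\pi)=\gamma/2$ and, for every ratio reward, $J(R_\pi;\cdot)$ has a strictly negative derivative at $\pi$ along the segment.*

*Proof.* See Appendix C.3. ∎

## 6 Conclusion

For bounded ratio rewards, one inequality between the reward and the discount decides whether an imitation game can have spurious local equilibria. The vanilla ranking game violates it at all practical discounts, and local search in that game can take exponential time. A single self-ranking satisfies it, keeps the expert as the exact solution, and gives the best possible worst-case gradient up to a constant. An automatically generated ranking can thus provably remove the need for strategic exploration in LfO.

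**Limitations.** We assume a finite action set and an expert that acts in the learner's MDP. Theorem 4.4 needs accurate reward and critic regressions, and its exponents are not optimized. Theorem 5.2 concerns agents with exact action values at observed states, so it does not cover optimistic critics or exploration driven by critic noise. We do not analyze offline annotated rankings, and we report no experiments.

## Appendix A: Theory

Throughout the appendices, $\rho=\rho^\pi$, $e=\rho^E$, and $P^E$ is the expert's transition matrix. For the reward $R$ under discussion, write $V=V_R^\pi$ and $A^+(s)=\max_aQ^\pi_R(s,a)-V(s)\ge0$. Then $G(\pi,R)=\langle\rho,A^+\rangle$ and

$$R+\gamma P^EV\le V+A^+. \tag{4}$$

If $R\ge0$, then $V\ge R$.

### A.1 Proof of Theorem 4.1

Define

$$D(\pi)=\sum_{s:\,\rho(s)>e(s)}\big(\rho(s)-e(s)\big)\big(g(1)-g(w(s))\big).$$

This is positive unless $\rho=e$.

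**Lemma A.1.** *Let $g$ be a ratio reward with $b=b(g)<\infty$. Suppose that $\theta\in[0,1)$ satisfies $g(\theta)<\infty$ and*

$$(1-\gamma)(1-\theta)\big(g(\theta)-g(1)\big)\ge\gamma b. \tag{5}$$

*Then, for the reward $R=R_\pi$,*

$$D(\pi)\le\sum_{s:\,\rho(s)>\theta e(s)}e(s)A^+(s).$$

*Proof.* Run the expert, and let $\tau\le\infty$ be its first time in $B=\{s:\rho(s)\le\theta e(s)\}$. Split $e=e_<+e_=+e_>$ into the discounted visitations at times before, equal to and after $\tau$. With $\mu=\mathbb E\gamma^\tau$, the masses of $e_=$ and $e_>$ are $(1-\gamma)\mu$ and $\gamma\mu$.

Iterating (4) along the expert's trajectory up to time $\tau$ gives

$$\langle\rho_0,V\rangle\ge\mathbb E\Big[\sum_{t<\tau}\gamma^t(R-A^+)(s_t)+\gamma^\tau V(s_\tau)\Big].$$

Multiply by $1-\gamma$ and use $V\ge R$. Put $f=e_<+e_=$, which has mass $1-\gamma\mu$, and $h=R-g(1)$. Then

$$\langle e_<,A^+\rangle\ \ge\ \langle f-\rho,R\rangle\ =\ \langle f-\rho,h\rangle-\gamma\mu\,g(1). \tag{6}$$

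We bound $(f-\rho)h$ state by state. States with $\rho=e=0$ contribute nothing.

- Where $\rho>e$, we have $h<0$ and $f\le e$. These states contribute at least $D(\pi)$.
- Where $\rho\le e$ and $e>0$, we have $h\ge0$, $f-\rho=(1-w)f-we_>$, and $wh\le b-g(1)$. Hence
$$(f-\rho)h\ \ge\ (1-w)\,h\,e_=-\big(b-g(1)\big)e_>.$$

The measure $e_=$ is supported on $B$, where $(1-w)h\ge(1-\theta)(g(\theta)-g(1))$. Summing and substituting into (6) gives

$$\langle e_<,A^+\rangle\ \ge\ D(\pi)+\mu\Big[(1-\gamma)(1-\theta)\big(g(\theta)-g(1)\big)-\gamma b\Big]\ \ge\ D(\pi).$$

Finally, $e_<\le e$ and $e_<$ vanishes on $B$. ∎

**Sufficiency.** Condition (1) is (5) with $\theta=0$. At a local equilibrium, $A^+=0$ wherever $\rho>0$. The lemma gives $D(\pi)=0$, so $\rho=e$.

**Necessity.** If (1) fails, some $p\in(0,1]$ satisfies

$$(1-\gamma)g(0)<\gamma p\,g(p)+(1-\gamma p)\,g(1). \tag{7}$$

Fix a small $\nu\in(0,1-\gamma)$. The MDP has two transient states $\mathsf x,\mathsf u$ and three absorbing states $\mathsf y,\mathsf z,\mathsf d$. It starts at $\mathsf x$ with probability $\nu$, and otherwise at $\mathsf y$.

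- At $\mathsf x$, action 1 leads to $\mathsf u$. Action 0 leads to $\mathsf z,\mathsf d,\mathsf y$ with probabilities $\gamma p$, $\nu$ and $1-\gamma p-\nu$.
- At $\mathsf u$, action 1 leads to $\mathsf z$ and action 0 leads to $\mathsf d$.

The expert always plays 1, and $\pi$ always plays 0. Then $e(\mathsf z)=\nu\gamma^2$ and $\rho(\mathsf z)=\nu\gamma^2p$. The ratios are

$$w(\mathsf z)=p,\qquad w(\mathsf u)=0,\qquad w(\mathsf d)=\infty,\qquad w(\mathsf y)=1+O(\nu).$$

Let $q_a=(Q(\mathsf x,a)-R(\mathsf x))/(\gamma H)$. We find

$$q_1=(1-\gamma)g(0),\qquad q_0=\gamma p\,g(p)+(1-\gamma p-\nu)\,g(w(\mathsf y)).$$

By (7) and continuity, $q_0>q_1$ for small $\nu$. The policy never visits $\mathsf u$, and actions have no effect in absorbing states. Hence $G(\pi,R_\pi)=0$, although $\rho\ne e$. ∎

### A.2 Proof of Corollary 4.2

Let $\sigma=\kappa/(1-\kappa)$. Then $g_\lambda(1)=1$ and $g_\lambda(w)-1=(1-w)/(w+\sigma)$. With $v=w+\sigma$,

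$$\frac{w(1-w)}{w+\sigma}=1+2\sigma-v-\frac{\sigma(1+\sigma)}v.$$

The maximum is attained at $v=\sqrt{\sigma(1+\sigma)}\in[\sigma,1+\sigma]$. It equals

$$(\sqrt{1+\sigma}-\sqrt\sigma)^2=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}.$$

Thus $b(g_\lambda)=2/(1+\sqrt\kappa)$, and (1) reads $(1-\gamma)(1-\kappa)/\kappa\ge2\gamma/(1+\sqrt\kappa)$. This is the stated inequality.

If $\lambda\le1-\gamma$, the inequality holds because $\gamma\le1-\lambda/2$. Conversely, it forces $\lambda\le2(1-\gamma)/\gamma$, and hence $\lambda\le(1+o(1))(1-\gamma)$. Setting $\lambda=1$ and solving for $\gamma$ gives the last claim. ∎

### A.3 Proof of Theorem 4.3

Here $\kappa=1/(8H)$. Define

$$m=(1-\kappa)\rho+\kappa e,\qquad r^*=\frac em=g_\lambda(w)\in[0,8H],\qquad \Delta=\Big\langle m,\frac{(r^*-1)^2}{r^*+1}\Big\rangle,$$

with $r^*=0$ where $m=0$.

**Lemma A.2.** *Every reward $r\ge0$ satisfies*

$$\Delta\le16H(1-\kappa)\,G(\pi,r)+3\langle m,(r-r^*)^2\rangle .$$

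*Proof.* Let $V$ and $A^+$ refer to $r$. Put $\bar r=\min(r,3)$ and $W=\min(V,3H)$.

The function $\bar r+\gamma P^EW$ is at most $3H$. By (4), it is also at most $V+A^+$. Since $V\ge r$,

$$\bar r+\gamma P^EW-W\ \le\ \min(3H,V+A^+)-\min(3H,V)\ \le\ \min\{A^+,(3H-r)_+\}.$$

The expert's flow equation gives

$$\langle e,W-\gamma P^EW\rangle=(1-\gamma)\langle\rho_0,W\rangle\le\langle\rho,r\rangle.$$

Therefore

$$\langle e,\bar r\rangle-\langle\rho,r\rangle\ \le\ \big\langle e,\min\{A^+,(3H-r)_+\}\big\rangle. \tag{8}$$

We bound both sides using the identity $(1-\kappa)\rho=(1-\kappa r^*)m$.

*Right side.* Where $r^*\le4H$, we have $\rho\ge m/2\ge e/(8H)$. Where $r^*>4H$,

$$r^*(3H-r)_+\le r^*\big(\tfrac34r^*-r\big)_+\le(r-r^*)^2,$$

because $(r-r^*)^2-r^*(\frac34r^*-r)=(r-r^*/2)^2$. So the right side of (8) is at most $8HG(\pi,r)+\langle m,(r-r^*)^2\rangle$.

*Left side.* Multiplied by $1-\kappa$, it equals $\langle m,\psi\rangle$, where

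$$\psi=(1-\kappa)r^*(\bar r-1)-(1-\kappa r^*)(r-1).$$

If $r\le3$, then

$$\psi=(r^*-1)(r-1)\ge\tfrac12(r^*-1)^2-\tfrac12(r-r^*)^2.$$

If $r>3$, then, using $r-r^*\le\frac12+\frac12(r-r^*)^2$,

$$\psi\ge\tfrac32r^*-(r-1)\ge\tfrac12(r^*+1)-\tfrac12(r-r^*)^2.$$

Both $(r^*-1)^2$ and $r^*+1$ are at least $(r^*-1)^2/(r^*+1)$. Hence $\langle m,\psi\rangle\ge\frac12\Delta-\frac12\langle m,(r-r^*)^2\rangle$. Combining the two bounds proves the lemma. ∎

Apply the lemma to

$$r=16H(1-\kappa)(R-k_0)/k. \tag{9}$$

By (3), this change of units sends the minimizer $R^*$ of $L_k$ to $r^*$. The two ranked behaviors sum to $2m$, so $L_k(R)-L_k(R^*)=2\langle m,(R-R^*)^2\rangle$. It follows that

$$\langle m,(r-r^*)^2\rangle\le128H^2(1-\kappa)^2\epsilon_r,\qquad G(\pi,r)\le16H(1-\kappa)\epsilon_\pi. \tag{10}$$

By Cauchy–Schwarz,

$$\Delta=\sum_{s:\,m(s)>0}\frac{(e-m)^2}{e+m}\ \ge\ \tfrac12\|e-m\|_1^2=2(1-\kappa)^2\,\mathrm{TV}(\pi)^2.$$

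Thus $\mathrm{TV}(\pi)^2\le H^2(128\epsilon_\pi+192\epsilon_r)$, which implies the theorem. ∎

## Appendix B: Algorithm Details

We prove Theorem 4.4 in the notation of Appendix A.3. The potential is

$$K(\pi)=\mathrm{KL}(e\,\|\,m)\in[0,\ell],\qquad \ell=\log(8H)\ge2.$$

Fix a round with policy $\pi$, greedy policy $\pi^+$ and next policy $\pi'$. Let $Q$, $V$ and $G$ refer to $\pi$ and the exact reward $r^*$. By induction, all action probabilities are at least $\zeta/|\mathcal A|$.

Let $\tau$ be independent of the trajectory, with $\Pr(\tau=t)=(1-\gamma)\gamma^t$. Then $s_\tau\sim\rho$, and every reward $f$ satisfies

$$\langle\rho,V_f^\pi\rangle=\mathbb E_\pi[(\tau+1)f(s_\tau)]. \tag{11}$$

### B.1 Convergence

**Gradient domination.** For $0\le x\le8H$,

$$x\log x-x+1\le3\ell\,\frac{(x-1)^2}{x+1}.$$

Indeed, for $x\le3$ the left side is at most $(x-1)^2$. For $x>3$ it is at most $x\ell$, while $(x-1)^2/(x+1)\ge x/3$. Averaging at $x=r^*$ under $m$ and applying Lemma A.2 gives

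$$K(\pi)\le48H\ell(1-\kappa)\,G. \tag{12}$$

**Size of the values.** The function $wg_\lambda(w)$ is concave and increasing, and $w$ has mean at most 1 under $e$. So $\langle\rho,r^*\rangle\le1$. Since also $r^*\le8H$, Eq. (11) gives

$$\langle\rho,V\rangle=\sum_{i\ge0}\mathbb E[\mathbf 1\{\tau\ge i\}r^*(s_\tau)]\le\sum_{i\ge0}\min(1,8H\gamma^i)\le H\ell+1+H\le2H\ell .$$

Hence $M:=\sum_s\rho(s)\max_aQ(s,a)\le G+2H\ell$.

**Estimation error.** Let $r$ and $\tilde Q$ be the learned reward and critic in the units of (9). This change does not affect greedy actions.

Under $\rho(s)\pi(a|s)$, the mean of $|\tilde Q-Q_r^\pi|$ is at most $16H^2\sqrt{\epsilon_0}$ by assumption. By (10), (11), Cauchy–Schwarz and $\mathbb E(\tau+1)^2\le2H^2$, the mean of $|Q^\pi_r-Q|$ is at most

$$\sqrt2H\,\langle\rho,(r-r^*)^2\rangle^{1/2}\le16H^2\sqrt{\epsilon_0}.$$

The lower bound on action probabilities now gives

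$$\mathcal E:=\sum_s\rho(s)\max_a|\tilde Q-Q|(s,a)\ \le\ \frac{|\mathcal A|}\zeta\cdot32H^2\sqrt{\epsilon_0}\ =\ \zeta H .$$

**One step of progress.** We use an expectation-maximization bound in the style of Dayan & Hinton (1997). Let

$$Z=\sum_{i=0}^\tau\log\frac{\pi'(a_i|s_i)}{\pi(a_i|s_i)},$$

so that $\rho^{\pi'}(s)=\mathbb E_\pi[\mathbf 1\{s_\tau=s\}\exp Z]$. Let $m'$ be the mixture for $\pi'$.

At a state with $e(s)>0$, the ratio $m'(s)/m(s)$ is a weighted average of $1$ and of values of $\exp Z$. Jensen's inequality gives

$$\log\frac{m'(s)}{m(s)}\ \ge\ \frac{1-\kappa}{m(s)}\,\mathbb E_\pi[\mathbf 1\{s_\tau=s\}Z].$$

Summing against $e$,

$$\frac{K(\pi)-K(\pi')}{1-\kappa}\ \ge\ \mathbb E_\pi[r^*(s_\tau)Z]\ =\ \sum_{s,a}\rho(s)\pi(a|s)Q(s,a)\log\frac{\pi'(a|s)}{\pi(a|s)}. \tag{13}$$

Write $\pi'/\pi=1+\xi$, where $\xi=\eta(\pi^+/\pi-1)\ge-1/2$. Then $\log(1+\xi)\ge\xi-\xi^2$, and at every state

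$$\sum_a\pi\xi^2\le\eta^2|\mathcal A|/\zeta=\eta\zeta.$$

Since $Q\ge0$, the quadratic term costs at most $\eta\zeta M$. The linear term is at least $\eta(G-2\mathcal E-\zeta M)$, because $\pi^+$ is greedy for $\tilde Q$ with probability $1-\zeta$. So the right side of (13) is at least

$$\eta(G-2\mathcal E-2\zeta M)\ \ge\ \eta\,(G/2-5\zeta H\ell).$$

**Iterating.** Combining this with (12),

$$K(\pi_{t+1})\le\Big(1-\frac\eta{96H\ell}\Big)K(\pi_t)+5\eta\zeta H\ell .$$

For the stated $T$, this yields

$$K(\pi_T)\le\ell\exp\Big(-\frac{\eta T}{96H\ell}\Big)+480\zeta H^2\ell^2\le\tfrac32\varepsilon^2.$$

Pinsker's inequality gives $K(\pi)\ge2(1-\kappa)^2\mathrm{TV}(\pi)^2\ge\frac32\mathrm{TV}(\pi)^2$. Hence $\mathrm{TV}(\pi_T)\le\varepsilon$.

### B.2 Finite Samples

Let $\mathcal R$ and $\mathcal Q$ be finite classes with values in $[k_0,k]$ and $[0,kH]$. Suppose that in every round, each class contains a function with at most half of the allowed error. Fit both by empirical risk minimization, using

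$$n=O\big(\epsilon_0^{-2}\log(T|\mathcal R||\mathcal Q|/\delta)\big)$$

fresh episodes per round and one fixed sample of $n$ expert states.

A geometric stopping time yields a pair $(s,a)$ with law $\rho(s)\pi(a|s)$. Continuing for a second geometric time, to a state $s'$, yields the target $HR_t(s')\in[0,kH]$. Its conditional mean is $Q^{\pi}_{R}(s,a)$ for each fixed reward $R=R_t$.

Hoeffding's inequality and a union bound over $\mathcal R\times\mathcal Q$ and the rounds put all normalized empirical losses within $\epsilon_0/4$ of their means. The expert enters only through the term $\lambda\langle e,(R-k)^2\rangle$. This term does not depend on the policy, so one event of uniform convergence over $\mathcal R$ serves all rounds. Both error conditions follow.

In a finite MDP, take $\mathcal R$ and $\mathcal Q$ to be grids of relative mesh $\sqrt{\epsilon_0}/2$. Their logarithmic size is $O(|\mathcal S||\mathcal A|\log(1/\epsilon_0))$, and the minimization is coordinatewise. This completes the proof of Theorem 4.4. ∎

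The critic of Section 5.2, exact on observed states and zero elsewhere, also qualifies. Its normalized error is at most the mass of the unobserved states. That mass is at most $\epsilon_0$ in all rounds, with probability $1-\delta$, given $(|\mathcal S|/\epsilon_0)\log(T|\mathcal S|/\delta)$ episodes per round.

## Appendix C: Hard Instances

### C.1 Proof of Theorem 5.1

**Lower bound.** Suppose that $\theta=\theta_g(2Hb)>0$. Since $g(1)\le b$, we have $g(\theta)-g(1)\ge2\gamma Hb$. Since also $\theta\le1/2$, condition (5) holds. Lemma A.1 gives $G(\pi,R_\pi)\ge\theta D(\pi)$.

States with $1<w\le9/8$ contribute at most $1/8$ to $\mathrm{TV}(\pi)=\sum_s(\rho-e)_+$. So $\mathrm{TV}(\pi)\ge1/4$ implies $D(\pi)\ge(g(1)-g(9/8))/8$.

**Upper bound.** For $p\in(0,1/2]$, let $\mathcal M_p$ be the following MDP. It starts at $\mathsf x$, and the states $\mathsf z,\mathsf d$ are absorbing.

- At $\mathsf x$, action 1 leads to $\mathsf u$. Action 0 leads to $\mathsf z$ with probability $\gamma p$, and otherwise to $\mathsf d$.
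- At $\mathsf u$, action 1 leads to $\mathsf z$ and action 0 leads to $\mathsf d$.

The expert always plays 1. For $\theta\in[0,1/2]$, let $\pi_\theta$ play 1 with probability $\theta$ at $\mathsf x$, and play 0 at $\mathsf u$. Then

$$w(\mathsf u)=\theta,\qquad w(\mathsf z)=(1-\theta)p,\qquad \mathrm{TV}(\pi_\theta)\ge\rho(\mathsf d)\ge\gamma^2/2>1/4.$$

With $q_a$ as in Appendix A.1,

$$q_1=(1-\gamma)g(\theta),\qquad q_0=\gamma p\,g(w(\mathsf z)),\qquad \rho(\mathsf u)A^+(\mathsf u)=\gamma^2\theta\,g(w(\mathsf z)).$$

Take $p=1/2$. If $q_1\le q_0$ at $\theta=0$, then $\pi_0$ is a local equilibrium and $\Gamma=0$.

Otherwise, note that $q_1\le q_0$ at $\theta=1/2$. By continuity, $q_1=q_0$ at some $\theta\in(0,1/2]$. For this $\theta$ we have $A^+(\mathsf x)=0$, so

$$\Gamma\ \le\ \gamma^2\theta\,g(w(\mathsf z))\ =\ 2\gamma(1-\gamma)\,\theta g(\theta). \tag{14}$$

Because $w(\mathsf z)\in[1/4,1/2]$, we have $g(1)\le g(w(\mathsf z))\le4b$. Hence $\Gamma\le4b\theta$ and $g(\theta)=\frac12\gamma Hg(w(\mathsf z))\ge Hg(1)/3$. This proves the first upper bound.

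Now let $g$ be bounded. If $\theta g(\theta)\le2(1-\gamma)g(0)$, then (14) gives $\Gamma\le4g(0)/H^2$. If not, consider $\pi_0$ in $\mathcal M_p$ with $p=\theta$. There $q_0=\gamma\theta g(\theta)>(1-\gamma)g(0)=q_1$, so $\Gamma=0$. ∎

For the vanilla reward, $p=(1-\gamma)/(2\gamma-1)$ makes $\pi_0$ a local equilibrium of $\mathcal M_p$. Its distance from the expert is $1-O(1/H)$, almost the largest possible.

### C.2 Proof of Theorem 5.2

The states are gates $1,\dots,2n$ and absorbing states $\mathsf z,\mathsf d$. Episodes start at gate 1.

- *Forward* moves from gate $j$ to gate $j+1$, and from gate $2n$ to $\mathsf z$.
- *Exit* moves from gate $j$ to $\mathsf z$ with probability $p_j=\frac12-\frac j{4n}$, and otherwise to $\mathsf d$.

The expert always goes forward. So $e(\mathsf d)=0$ and $e(\mathsf z)=\gamma^{2n}\ge1-2n/H\ge15/16$.

Call a policy *timid* if it goes forward with probability at most $1/2$ at every gate. A timid policy is absorbed by time $2n$, and it is absorbed in $\mathsf z$ with probability at most $\frac12+2^{-2n}$. Hence $\rho(\mathsf z)<e(\mathsf z)$ and

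$$\mathrm{TV}(\pi)\ge\rho(\mathsf d)\ge\tfrac{15}{16}\big(\tfrac12-2^{-2n}\big)>\tfrac25 .$$

Suppose that $\pi_0,\dots,\pi_t$ are timid. Subtract $R_t(\mathsf d)$ from the reward. Then $\mathsf d$ has value 0, every reward is at most $k$, and separation gives $V(\mathsf z)\ge\beta kH$.

Fix a gate $j\le n$. From gate $j+1$, the policy visits at most two gates in expectation. It passes all remaining gates with probability at most $2^{-n}\le1/(8n)$. Therefore

$$V(j+1)\ \le\ 2k+\Big(p_{j+1}+\frac1{8n}\Big)V(\mathsf z)\ \le\ p_jV(\mathsf z)+2k-\frac{\beta kH}{8n}\ \le\ p_jV(\mathsf z)-2k .$$

So exit beats forward by at least $2\gamma k$ at each of the first $n$ gates.

By induction, a local agent stays timid until some episode reaches gate $n+1$. An episode of a timid policy does so with probability at most $2^{-n}$. A union bound over $N$ episodes finishes the proof. ∎

**Extensions.**

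- *Expert actions.* The margin $2\gamma k$ exceeds $k$. The proof is therefore unchanged if rewards at the gates also depend on the action.
- *Entropy bonuses.* If the policy is uniform at absorbing states, exiting earns the maximal entropy thereafter. An entropy bonus can only increase the margin.
- *The (auto) rankings.* With one-hot states, an interpolated state is a real state only when both trajectories occupy it. This never happens at $\mathsf d$. At $\mathsf z$, evenly spaced interpolants with linear or concave targets add targets that average at least $k/2$. So the loss minimizer still has $R(\mathsf z)-R(\mathsf d)\ge k/2$, which is all the proof needs.

### C.3 Proof of Proposition 5.3

Episodes start at $\mathsf x$, and the states $\mathsf z,\mathsf d$ are absorbing.

- At $\mathsf x$, action 1 leads to $\mathsf u$. Action 0 leads to $\mathsf u$ or $\mathsf v$ with equal probability.
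- At $\mathsf u$, action 1 leads to $\mathsf z$ and action 0 leads to $\mathsf d$.
- At $\mathsf v$, action 0 leads to $\mathsf z$ and action 1 leads to $\mathsf d$.

Let $\pi_\alpha$ play 1 with probability $\alpha$ everywhere, and let the expert be $\pi_1$. Then

$$\rho^{\pi_\alpha}(\mathsf u)=\tfrac12\gamma(1-\gamma)(1+\alpha),\qquad \rho^{\pi_\alpha}(\mathsf z)=\tfrac12\gamma^2\big(\alpha(1+\alpha)+(1-\alpha)^2\big).$$

At $\pi=\pi_0$ we have $w(\mathsf u)=w(\mathsf z)=1/2$, $w(\mathsf v)=w(\mathsf d)=\infty$, and $\mathrm{TV}(\pi)=\gamma/2$. The visitation of $\mathsf x$ does not depend on $\alpha$. So the derivative of $\langle\rho^{\pi_\alpha},R_\pi\rangle$ at $\alpha=0$ is $\frac12\gamma(1-2\gamma)\,g(1/2)$. This is negative, since $\gamma>1/2$ and $g(1/2)\ge g(1)>0$. ∎
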